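# Switched Linear Quadratic Regulation with Semidefinite Costs: Exponential Convergence without Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the quadratic regulation of discrete-time switched linear systems with arbitrary positive semidefinite costs. Zhang and Hu wrote the $k$-step value function of a system with $M$ modes as a minimum of up to $M^k$ quadratic forms. For positive definite weights and a stabilizable subsystem they also obtained exponential convergence, so that one finite set of matrices serves all long horizons. We replace these hypotheses by necessary and sufficient conditions. The states with zero infinite-horizon cost always form a finite union of subspaces. The value functions converge to the infinite-horizon value function in uniform relative error if and only if a finite-cost condition holds along each of these subspaces and some finite-horizon value function vanishes on them. The convergence is then exponential, and for each such problem a number of matrices polynomial in $1/\epsilon$ gives $(1+\epsilon)$-optimal control for every horizon. For all plants outside a proper algebraic set, this applies to every semidefinite running cost with zero terminal cost. For other terminal costs we give a sufficient condition for exponential convergence in absolute error, which also admits undetectable problems.

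## 1 Introduction

The controller of a switched system chooses both a continuous input and the subsystem that will be active at each step. In many designs the cost penalizes only a few outputs, and these may change with the subsystem. The weights are then only positive semidefinite (p.s.d.). Switching makes this case delicate: even if every subsystem is observable, the controller may be able to let the state diverge at no cost.

Our subject is the discrete-time linear quadratic regulation problem for switched systems, called the DLQRS problem by Zhang and Hu [1]. Their Theorem 1 expresses the $k$-step value function as a minimum of at most $M^k$ quadratic forms. Their Theorem 2 removes the dependence on the horizon, up to any given tolerance: the value functions converge exponentially if the state, input and terminal weights are positive definite and some subsystem is stabilizable. We ask exactly when the finite representation can be made independent of the horizon.

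Later work on the DLQRS problem [2–4] allows systems that are stabilizable only through switching and develops pruning and tree search, but it keeps the running cost positive definite. The estimate of Lincoln and Rantzer [5] assumes that the optimal cost-to-go is bounded by a multiple of the one-step cost. Semidefinite costs are treated for general nonlinear systems in [6, 7]. There, a measure of the state must be supplied, and quantitative controllability and detectability inequalities for that measure are assumed. All of these conditions are sufficient ones.

Compared with these studies, this paper makes the following contributions.

- Theorem 1 gives necessary and sufficient conditions for convergence to the infinite-horizon value function in uniform relative error, and shows that such convergence is always exponential. No weight need be definite, and detectability is not assumed. For generic plants with zero terminal cost, the conditions hold for every p.s.d. running cost.
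- Under the same conditions, Theorem 2 gives $(1+\epsilon)$-optimal control for all horizons with $O(\epsilon^{-\sigma})$ matrices, where $\sigma$ depends on the problem. Example 3 shows that our expression for $\sigma$ is nearly optimal on a family of three-dimensional problems.
- Theorem 3 treats terminal costs that may penalize the states of zero running cost. It gives exponential convergence in absolute error whenever the value functions are pointwise bounded and there is no nonzero bounded two-sided motion of zero cost.

Theorems 1 and 3 each contain the convergence theorem of [1].

Section 2 formulates the problem. Sections 3 and 4 study the zero set of the value function and the finite-cost condition. The main results are proved in Sections 5 and 6. Examples follow in Section 7, and Section 8 concludes.

## 2 Problem Formulation

Consider the system
$$x(t+1)=A_{v(t)}x(t)+B_{v(t)}u(t), \tag{1}$$
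with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^p$, $p\ge1$, and mode $v(t)\in\mathbb M=\{1,\dots,M\}$. The family $\{(A_i,B_i)\}$ is the *plant*. The running and terminal costs are
$$L(x,u,i)=\|C_ix+D_iu\|^2,\qquad \psi(x)=x^TQ_fx,\qquad Q_f\succeq0 .$$
The matrices $C_i,D_i$ are arbitrary. The costs $x^TQ_ix+u^TR_iu$ of [1], with $Q_i\succeq0$ and $R_i\succ0$, are a special case, which we call *standard*.

**Problem 1 (DLQRS problem).** Given $x(0)=z$ and a horizon $k$, minimize
$$\psi(x(k))+\sum_{t=0}^{k-1}L(x(t),u(t),v(t))$$
subject to (1).

Denote the optimal value by $V_k(z)$, and the optimal value with $\psi$ replaced by $0$ by $W_k(z)$. Let
$$V_\infty(z)=\inf_{u,v}\sum_{t=0}^\infty L(x(t),u(t),v(t))\in[0,\infty].$$
Then $W_k\le W_{k+1}\le V_\infty$. Inequalities between functions are meant at every point of $\mathbb R^n$. The *cost* of a trajectory is the sum of its running costs, unless $\psi$ is mentioned.

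The Bellman operator
$$(\mathcal Bf)(z)=\inf_{i,u}\,[L(z,u,i)+f(A_iz+B_iu)]$$
is monotone, and $V_k=\mathcal B^k\psi$, $W_k=\mathcal B^k0$ and $\mathcal BV_\infty=V_\infty$.

## 3 The Value Function and Its Zero Set

For $P\succeq0$, minimizing $L(z,u,i)+(A_iz+B_iu)^TP(A_iz+B_iu)$ over $u$ is a least-squares problem. It is solved by $u=-K_i(P)z$, where
$$K_i(P)=(D_i^TD_i+B_i^TPB_i)^\dagger(D_i^TC_i+B_i^TPA_i).$$
The minimum is a p.s.d. form $z^T\rho_i(P)z$, which defines the Riccati mapping $\rho_i$.

A *word* is a sequence of modes. For $w=w_0\cdots w_{k-1}$, put
$$\rho_w=\rho_{w_0}\circ\cdots\circ\rho_{w_{k-1}},\qquad P_w=\rho_w(0).$$
By backward induction, $z^TP_wz$ is the least cost from $z$ along $w$, and it is attained by states and inputs that depend linearly on $z$. If $w|j$ denotes the prefix of length $j$, then $P_{w|j}\preceq P_w$.

For a nonempty finite set $\mathcal G$ of p.s.d. matrices, write $V_{\mathcal G}(z)=\min_{P\in\mathcal G}z^TPz$. Let $\mathcal H_k=\{\rho_w(Q_f):w\in\mathbb M^k\}$. The next lemma is Theorem 1 of [1], stated for our costs.

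**Lemma 1.** *We have $V_k=V_{\mathcal H_k}$ and $W_k(z)=\min_{w\in\mathbb M^k}z^TP_wz$. Let $\mu_k$ be a feedback law that, at $z$, chooses $(P,i)\in\mathcal H_k\times\mathbb M$ minimizing $z^T\rho_i(P)z$ and applies $v=i$, $u=-K_i(P)z$. The next state $z^+$ satisfies*
$$L(z,u,i)+V_k(z^+)=V_{k+1}(z). \tag{2}$$

*Proof.* For the formulas, minimize first over the inputs and then over the words. Since $V_k(z^+)\le z^{+T}Pz^+$, the left side of (2) is at most $z^T\rho_i(P)z=V_{k+1}(z)$. The reverse inequality follows from $V_{k+1}=\mathcal BV_k$. ∎

**Lemma 2.** *If $Y$ is the zero set of $V_{\mathcal G}$, there are $\alpha,\beta>0$ such that*
$$\alpha\operatorname{dist}(z,Y)^2\le V_{\mathcal G}(z)\le\beta\operatorname{dist}(z,Y)^2 .$$

*Proof.* Let $[\alpha,\beta]\subset(0,\infty)$ contain all nonzero eigenvalues of the members of $\mathcal G$. Each $z^TPz$ lies between $\alpha$ and $\beta$ times $\operatorname{dist}(z,\ker P)^2$. Now minimize over $P$, noting that $Y=\bigcup_P\ker P$. ∎

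Let $Z_k=\bigcup_{w\in\mathbb M^k}\ker P_w$ be the zero set of $W_k$.

**Lemma 3.** *There is a least integer $T\ge1$ with $Z_{T+1}=Z_T$. Put $Z=Z_T$ and $d(z)=\operatorname{dist}(z,Z)$. Then:*

1. *$Z_k=Z$ for all $k\ge T$. Every point of $Z$ has a step of zero cost into $Z$, and $Z$ is the zero set of $V_\infty$.*
2. *There are $\alpha,\beta>0$ with*
$$\alpha d^2\le W_T\le\beta d^2 . \tag{3}$$
3. *If $V_{\mathcal G}$ vanishes on $Z$, then $V_{\mathcal G}\le cW_T$ for some $c$.*

*Proof.* The $Z_k$ form a decreasing sequence of algebraic sets, so they are eventually constant by Hilbert's basis theorem. Since the finite-horizon minima are attained,
$$Z_{k+1}=\{z:\ L(z,u,i)=0\text{ and }A_iz+B_iu\in Z_k\text{ for some }i,u\}.$$
Thus one equality $Z_{T+1}=Z_T$ implies all later ones, and it provides the zero-cost step. Repeating that step gives $V_\infty=0$ on $Z$. Off $Z$ we have $V_\infty\ge W_T>0$.

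Part 2 is Lemma 2. For part 3, the zero set $Y$ of $V_{\mathcal G}$ contains $Z$, so $\operatorname{dist}(z,Y)\le d(z)$. Now apply Lemma 2 and (3). ∎

*Remark 1.* Descending chains of algebraic sets are a classical tool in observability theory [8], and a related finiteness result for switched systems appears in [9]. The consequence needed here is (3): in every DLQRS problem, the cost of any $T$ consecutive steps controls the distance from their initial state to $Z$.

## 4 The Finite-Cost Condition

The set $Z$ is a finite union of subspaces. The maximal ones will be called its *components*. In general $Z$ is not a subspace, so it cannot be removed by passing to a quotient.

**Definition 1 (Finite-cost condition).** Condition **(F)** holds if, for every component $E$ of $Z$ and every $y\in\mathbb R^n$, there is an infinite word $w$ such that
$$P_{w|k}E=\{0\}\ \text{ for all }k,\qquad \sup_k\,y^TP_{w|k}\,y<\infty .$$

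In other words, $y$ has bounded cost along some switching sequence that is free of cost on $E$. The word may depend on $y$, and no uniform bound is required.

**Lemma 4.** *The following are equivalent.*

- *(a) Condition (F) holds.*
- *(b) There are an integer $j\ge2$ and a number $c\in[1,j)$ with $W_{jT}\le cW_T$.*
- *(c) There is $\kappa<\infty$ with $V_\infty\le\kappa W_T$.*

*Under (b), one may take $\kappa=c(j-1)/(j-c)$.*

*Proof.* We use the following observation twice. Suppose that $\eta<1$, and that from every $z$ some finite trajectory of positive length has cost at most $cW_T(z)$ and ends at a point $z'$ with $W_T(z')\le\eta W_T(z)$. Concatenating such trajectories gives
$$V_\infty\le\frac{c}{1-\eta}\,W_T . \tag{4}$$

*(a) ⇒ (c).* Fix a component $E$ and a unit vector $y\in E^\perp$, and take $w$ from (F). The numbers $p_k=y^TP_{w|k}y$ are nondecreasing and bounded. Choose $k\ge1$ with $p_{k+T}-p_k<\alpha/2$, where $\alpha$ is as in (3).

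Consider the optimal trajectories along $w|(k+T)$ that depend linearly on the initial state $z$. Let $f(z)$ be the cost of their first $k$ steps and $g(z)$ that of their last $T$ steps. These are p.s.d. quadratic forms, and
$$f(z)+g(z)=z^TP_{w|(k+T)}z,\qquad W_T(x(k))\le g(z).$$
Both forms vanish on $E$, so neither changes when an element of $E$ is added to $z$. Since $f(y)\ge p_k$, we have $g(y)<\alpha/2$, and this inequality persists near $y$.

Cover the unit sphere of $E^\perp$ by finitely many such neighborhoods, and do this for each component. Let $c_0$ bound all the resulting forms $f$ on the unit sphere.

Now let $z\notin Z$. Choose a nearest component $E$ and write $z=e+y'$, with $e\in E$, $y'\in E^\perp$ and $\|y'\|=d(z)$. A neighborhood containing $y'/\|y'\|$ supplies a trajectory from $z$, of some length $k$, with cost at most $c_0d(z)^2\le(c_0/\alpha)W_T(z)$ and with
$$W_T(x(k))\le\tfrac{\alpha}{2}d(z)^2\le\tfrac12W_T(z).$$
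For $z\in Z$, use a zero-cost step into $Z$. Then (4) gives (c).

*(c) ⇒ (a).* By (3), $W_k\le\kappa\beta d^2$ for all $k$. Fix $E$, $y$ and $k$. A real vector space is not a finite union of proper subspaces. Hence there is $e\in E$ such that, for $w\in\mathbb M^k$, the equality $P_we=0$ implies $P_wE=\{0\}$.

For every real $s$ we have $d(y+se)\le\|y\|$, so some $w\in\mathbb M^k$ satisfies
$$(y+se)^TP_w(y+se)\le\kappa\beta\|y\|^2 .$$
One word does so for arbitrarily large $s$. For that word $P_we=0$, and therefore
$$P_wE=\{0\},\qquad y^TP_wy\le\kappa\beta\|y\|^2 .$$
Words with these two properties exist in every length, and their prefixes have the same properties. König's lemma gives the required infinite word.

*(b) ⇒ (c).* Divide a trajectory attaining $W_{jT}(z)$ into $j$ blocks of length $T$. Block $r$ costs at least $W_T(x(rT))$. Thus blocks $1,\dots,j-1$ together cost at most $(c-1)W_T(z)$, and for one of these indices
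$$W_T(x(rT))\le\frac{c-1}{j-1}W_T(z).$$
Stop at time $rT$ and apply (4). This gives the stated $\kappa$.

*(c) ⇒ (b).* Take $c=\max\{\kappa,1\}$ and any integer $j>c$. ∎

**Lemma 5.** *Condition (F) holds in each of the following cases.*

1. *$V_\infty$ is finite, and either $Z=\{0\}$ or $M=1$.*
2. *The running cost is arbitrary, and for every $w\in\mathbb M^n$*
$$\operatorname{rank}\,[\,B_{w_{n-1}},\ A_{w_{n-1}}B_{w_{n-2}},\ \dots,\ A_{w_{n-1}}\cdots A_{w_1}B_{w_0}\,]=n. \tag{5}$$

*The plants that violate (5) for some $w$ form a proper algebraic subset of the space of plants.*

*Proof.* In case 1, every infinite word is free of cost on $Z$. Take the word of any finite-cost trajectory from $y$.

In case 2, a component $E$ lies in $Z_k$ for every $k$, and hence in $\ker P_w$ for some $w\in\mathbb M^k$. König's lemma gives an infinite word that is free of cost on $E$. Along this word, (5) allows any $y$ to be steered to $0$ in $n$ steps, after which no cost is incurred.

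Finally, the failure of (5) for a given word is an algebraic condition, and there are finitely many words. None fails when all subsystems equal one controllable pair. ∎

## 5 Computation of the Value Function

The terminal cost enters through the following condition.

**Definition 2 (Terminal condition).** Condition **(G)** holds if $V_{k_0}$ vanishes on $Z$ for some $k_0\ge0$.

It holds with $k_0=0$ whenever $\psi$ vanishes on $Z$, in particular if $Q_f=0$ or $Z=\{0\}$.

**Theorem 1.** *For any DLQRS problem with p.s.d. costs, the following are equivalent.*

- *(i) Conditions (F) and (G) hold.*
- *(ii) $V_\infty$ is finite, and for every $\epsilon>0$ we have $|V_k-V_\infty|\le\epsilon V_\infty$ on $\mathbb R^n$ for all sufficiently large $k$.*
- *(iii) There are a finite set $\mathcal G$ of p.s.d. matrices and a constant $c\ge1$ such that $c^{-1}V_{\mathcal G}\le V_k\le cV_{\mathcal G}$ for all sufficiently large $k$ and for $k=\infty$.*

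*When they hold, there are $\kappa>1$ and $a\ge1$ with $V_\infty\le\kappa W_T$ and $V_{k_0}\le(1+a)W_T$. With $\gamma=1-1/\kappa$, every $k\ge k_0$ satisfies*
$$\big(1-\gamma^{\lfloor k/T\rfloor}\big)V_\infty\ \le\ V_k\ \le\ \big(1+a\gamma^{\lfloor(k-k_0)/T\rfloor}\big)V_\infty . \tag{6}$$

*Proof.* Assume (i). Lemma 4 gives $\kappa$, and part 3 of Lemma 3 gives $a$. A trajectory of length $T$ from $z$ to $z'$ has cost $J\ge W_T(z)\ge V_\infty(z)/\kappa$. For $b\ge-1$, write
$$J+(1+b)V_\infty(z')=(1+b)\big(J+V_\infty(z')\big)-bJ .$$
Bound the last term, take the infimum over trajectories, and use $\mathcal B^TV_\infty=V_\infty$, where $\mathcal B^T$ is the $T$-fold iterate. This gives
$$\mathcal B^T\big((1+b)V_\infty\big)\le(1+\gamma b)V_\infty\qquad(b\ge0),$$
and the reverse inequality for $-1\le b\le0$. Using only $L\ge0$, we likewise obtain $\mathcal B((1+b)V_\infty)\le(1+b)V_\infty$ for $b\ge0$, and the reverse for $-1\le b\le0$.

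Start from $V_0\ge0$ with $b=-1$, and from $V_{k_0}\le(1+a)V_\infty$ with $b=a$. Monotonicity of $\mathcal B$ yields (6), and hence (ii).

If (ii) holds, use it with $\epsilon=1/2$. Then (iii) holds with $c=3$ and $\mathcal G=\mathcal H_m$ for large $m$.

Finally assume (iii). Since $V_{\mathcal G}\le cV_\infty$, the function $V_{\mathcal G}$ vanishes on $Z$. So does $V_k\le cV_{\mathcal G}$ for large $k$, which is (G). By Lemma 3, $V_\infty\le cV_{\mathcal G}\le c'W_T$ for some $c'$, and Lemma 4 gives (F). ∎

**Corollary 1.** *For every plant satisfying (5) for all $w\in\mathbb M^n$, and thus for every plant outside a proper algebraic set, (6) holds for every p.s.d. running cost when $Q_f=0$. The constants depend on the plant and the cost.*

*Proof.* Combine Lemma 5 and Theorem 1. ∎

*Remark 2.* Under the hypotheses of Theorem 2 of [1], $Z=\{0\}$ and $V_\infty$ is finite. Then (F) and (G) hold, and (3) and (6) give exponential convergence on the unit sphere. The contraction step in the proof above is that of Lincoln and Rantzer [5], applied to blocks of $T$ steps. The new points are that a suitable block length always exists, and that the inequality needed for the contraction follows from the qualitative condition (F) and is necessary.

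*Remark 3.* For $Q_f=0$ there is no intermediate behavior. If (F) fails, then $\inf_{z\notin Z}W_k(z)/V_\infty(z)=0$ for every $k$, since otherwise $V_\infty\le cW_k\le c'W_T$ by Lemma 3. So the worst relative error either decays exponentially or equals $1$ at every horizon.

We now bound the number of matrices needed for control.

**Theorem 2.** *Assume (F) and (G), and take the constants of Theorem 1. For $0<\epsilon\le1$, put*
$$\delta=\frac{\epsilon}{8\kappa T},\qquad m=k_0+T\left\lceil\frac{\ln(a/\delta)}{\ln(1/\gamma)}\right\rceil,\qquad \sigma=\frac{T\ln M}{\ln(1/\gamma)} .$$
*Then $|\mathcal H_m|\le M^{k_0+T}(8a\kappa T/\epsilon)^\sigma$, and the following hold for every initial state $z$.*

1. *$|V_{\mathcal H_m}(z)-V_k(z)|\le\epsilon V_k(z)$ for $m\le k\le\infty$.*
2. *For every finite horizon $N$, applying $\mu_{\min\{m,N-t-1\}}$ at time $t$ gives total cost, including $\psi$, at most $(1+\epsilon)V_N(z)$.*
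3. *The stationary law $\mu_m$ has infinite-horizon cost at most $(1+\epsilon)V_\infty(z)$, and $d(x(t))$ decays exponentially under it.*

*Proof.* The bound on $|\mathcal H_m|$ follows from $|\mathcal H_m|\le M^m$. By (6),
$$|V_k-V_\infty|\le\delta V_\infty\qquad(k\ge m). \tag{7}$$
Since $2\delta/(1-\delta)\le3\delta\le\epsilon$, part 1 follows.

Along a closed-loop trajectory, let $L_t$ be the running cost and put $h_t=V_\infty(x(t))$. Whenever at least $T$ steps remain,
$$h_t\le\kappa W_T(x(t))\le\kappa(L_t+\dots+L_{t+T-1}). \tag{8}$$

For part 2, the strategy is optimal if $N\le m$, so let $N>m$ and denote its total cost by $J$. Its last $m$ steps are optimal, and $m\ge T$. By (2), (7) and (8),
$$J=V_m(z)+\sum_{t<N-m}(V_{m+1}-V_m)(x(t))\le V_m(z)+2\delta\kappa TJ .$$
Also $V_m\le(1+3\delta)V_N$. Hence
$$J\le\frac{1+3\epsilon/8}{1-\epsilon/4}\,V_N(z)\le(1+\epsilon)V_N(z).$$

For part 3, (2) and (7) give
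$$L_t+(1-\delta)h_{t+1}\le(1+\delta)h_t . \tag{9}$$
In particular, $h_{t+s}\le e^{3\delta T}h_t\le2h_t$ for $0\le s\le T$. Let $c_r$ be the cost of the block $rT\le t<(r+1)T$. By (8), $h_t\le2\kappa c_r$ throughout that block. Summing (9) over blocks $r,\dots,j-1$ gives
$$\sum_{s=r}^{j-1}c_s\le h_{rT}+2\delta\sum_{t=rT}^{jT-1}h_t\le h_{rT}+\frac\epsilon2\sum_{s=r}^{j-1}c_s .$$
Therefore the tail $\tau_r=\sum_{s\ge r}c_s$ satisfies
$$\tau_r\le(1+\epsilon)h_{rT}\le2\kappa c_r .$$
The case $r=0$ is the cost bound. Moreover, $\tau_{r+1}=\tau_r-c_r\le(1-\frac1{2\kappa})\tau_r$. In block $r$ we have $\alpha d(x(t))^2\le h_t\le2\kappa\tau_r$, which proves the decay. ∎

*Remark 4.* For rational data, the constants can be computed from finite-horizon quantities. First iterate until $Z_{T+1}=Z_T$. Then search for integers $j\ge3$, $k_0\ge0$ and $a\ge1$ with
$$W_{jT}\le(j-1)W_T,\qquad V_{k_0}\le(1+a)W_T .$$
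Each test is decidable by real quantifier elimination. By Lemmas 3 and 4, the search ends exactly when (F) and (G) hold, and it certifies $\kappa=(j-1)^2$.

## 6 Other Terminal Costs

If (G) fails, the terminal cost can force the controller to suppress motions that the running cost ignores. A natural candidate for the limit is then
$$V^+(z)=\inf\Big\{\sum_{t\ge0}L(x(t),u(t),v(t)):\ x(0)=z,\ x(t)\to0\Big\}.$$
Collect the steps of zero cost, including termination, in the closed cone $\Gamma=\bigcup_{i=0}^M\Gamma_i$, where
$$\Gamma_0=\ker Q_f\times\{0\},\qquad \Gamma_i=\{(x,A_ix+B_iu):L(x,u,i)=0\}\quad(i\in\mathbb M).$$

**Definition 3.** Condition **(H)** holds if the only bounded sequence $(\xi_t)_{t\in\mathbb Z}$ with $(\xi_t,\xi_{t+1})\in\Gamma$ for all $t$ is the zero sequence.

This condition permits unbounded motions of zero cost. The proof of the next lemma adapts a compactness argument from the theory of exponential dichotomies [10].

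**Lemma 6.** *Under (H), there is $c\ge1$ such that every trajectory, of any length $k$, satisfies*
$$\sum_{t=0}^k\|x(t)\|^2\le c\Big(\|x(0)\|^2+\sum_{t<k}L(x(t),u(t),v(t))+\psi(x(k))\Big).$$

*Proof.* For an arbitrary two-sided sequence $\xi$, put $e_t=\operatorname{dist}((\xi_t,\xi_{t+1}),\Gamma)^2$. We claim that there is an integer $r\ge1$ such that, for all $\xi$ and $t$,
$$\|\xi_t\|^2\le\tfrac12\max_{|s-t|\le r}\|\xi_s\|^2+r\sum_{|s-t|\le r}e_s . \tag{10}$$
Otherwise, after shifting and scaling, there would be for each $r$ a sequence with
$$\|\xi_0\|=1,\qquad \max_{|s|\le r}\|\xi_s\|^2<2,\qquad \sum_{|s|\le r}e_s<1/r .$$
A pointwise subsequential limit would contradict (H).

For finitely supported $\xi$, iterating (10) gives
$$\|\xi_t\|^2\le r\sum_{j\ge0}2^{-j}\sum_{|s-t|\le(j+1)r}e_s .$$
Summing over $t$ gives $\sum_t\|\xi_t\|^2\le c_1\sum_se_s$, with $c_1$ depending only on $r$.

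Apply this to a trajectory extended by zeros on both sides. Then $e_{-1}\le\|x(0)\|^2$ and $e_k\le\operatorname{dist}(x(k),\ker Q_f)^2$, which is at most a fixed multiple of $\psi(x(k))$. The function $\operatorname{dist}((x,A_ix+B_iu),\Gamma_i)^2$ is a p.s.d. form in $(x,u)$ that vanishes wherever $L(x,u,i)$ does. So for $0\le t<k$, $e_t$ is at most a fixed multiple of the running cost at time $t$. All other $e_t$ vanish. ∎

**Theorem 3.** *Assume (H), and assume that $\sup_kV_k(z)<\infty$ for every $z$, as is the case when some subsystem is stabilizable. Then there are $C<\infty$ and $\lambda\in(0,1)$ with*
$$|V_k(z)-V^+(z)|\le C\lambda^k\|z\|^2\qquad\text{for all }k,z.$$
*Every optimal trajectory of Problem 1 satisfies $\|x(t)\|^2\le C\lambda^t\|z\|^2$ for $0\le t\le k$.*

*Proof.* Fix a unit vector $z$. By Lemma 6, the sums $\sum_t\|x(t)\|^2$ along optimal trajectories from $z$ are bounded independently of $k$. Hence some finite trajectory from $z$ ends with norm less than $1/2$. The same modes and inputs work near $z$.

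By compactness and homogeneity, from every $z$ there is a finite trajectory that at least halves the norm and whose cost plus $\sum_t\|x(t)\|^2$ is at most a fixed multiple of $\|z\|^2$. Concatenation gives an infinite trajectory with a bound of the same kind. Thus there is $b>0$ with
$$V^+(z)\le b\|z\|^2,\qquad V_k(z)\le b\|z\|^2\quad\text{for all }k .$$

Take an optimal trajectory for horizon $k$ and put $s_t=\sum_{j=t}^k\|x(j)\|^2$. Its tails are optimal, so Lemma 6 gives $s_t\le c_2\|x(t)\|^2$ with $c_2=c(1+b)$. Hence $s_{t+1}\le\lambda s_t$ for $\lambda=1-1/c_2$, and
$$\|x(t)\|^2\le c_2\lambda^t\|z\|^2 .$$

Continuing this trajectory beyond time $k$ shows that
$$V^+(z)\le V_k(z)+bc_2\lambda^k\|z\|^2 .$$
Truncating an optimal trajectory for a horizon $l\ge k$ shows that
$$V_k(z)\le V_l(z)+\|Q_f\|c_2\lambda^k\|z\|^2 .$$
Finally, truncating trajectories that tend to $0$ gives $\limsup_lV_l(z)\le V^+(z)$. The three inequalities prove the theorem. ∎

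*Remark 5.* For standard costs, (H) holds for every $Q_f$ under the cost detectability of [6, 7] with state measure $\|x\|^2$. That property provides a function $0\le U(x)\le c\|x\|^2$ and $\eta>0$ with $U(x^+)-U(x)\le L-\eta\|x\|^2$.

To see this, suppose that a sequence as in (H) has $\xi_t\ne0$. For standard costs, a step in $\Gamma$ from $0$ leads to $0$. So all earlier terms are nonzero and no earlier step is in $\Gamma_0$. Then
$$\eta\sum_{j=s}^{t-1}\|\xi_j\|^2\le c\|\xi_s\|^2\qquad(s<t).$$
Boundedness forces $\xi_s\to0$ as $s\to-\infty$. The same inequality then gives $\xi_{t-1}=0$, a contradiction.

For $M=1$ and standard costs, (H) says that no unobservable eigenvalue lies on the unit circle and that $Q_f$ is definite on the unstable unobservable subspace. Theorem 3 thus extends a classical Riccati convergence criterion [11, 12] to switched systems.

## 7 Examples

### 7.1 Example 1

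Take standard costs with $Q_1=\operatorname{diag}(0,1)$, $Q_2=\operatorname{diag}(1,0)$ and $R_1=R_2=1$, and let
$$A_1=\begin{bmatrix}0&1\\2&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&2\\1&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}1\\1\end{bmatrix}.$$
Each subsystem is observable, and (5) holds. Nevertheless, a state on either axis can move to the other axis at no cost while doubling its length. Thus $Z$ is the union of the two axes, $T=1$, and the problem is not detectable. Our results cover every terminal weight for which $V_k$ converges.

If $Q_f=0$, Corollary 1 applies.

If both diagonal entries of $Q_f$ are positive, Theorem 3 applies. Indeed, a nonzero sequence with steps in $\Gamma$ runs along the axes and cannot terminate, so it is unbounded.

In the remaining case, we may assume by symmetry that $Q_f=\operatorname{diag}(q,0)$ with $q>0$. Let $z=(1,0)^T$. Then $V_k(z)=0$ for odd $k$. Along a trajectory from $z$ of cost less than $1/4$, every input and every penalized coordinate has modulus less than $1/2$. By induction, the modes alternate and the unpenalized coordinate has modulus at least $1$. Hence $V_k(z)\ge\min\{1/4,q\}$ for even $k$, and $V_k$ does not converge.

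### 7.2 Example 2

The definiteness hypotheses of [1] cannot simply be deleted. Let the state be $(x,y)$, let $Q_f=0$, and take two modes:
$$(x,y)\mapsto(x+u,y)\ \text{ with cost } y^2+u^2,\qquad (x,y)\mapsto(0,0)\ \text{ with cost } x^2+y^2+u^2 .$$
The second subsystem is stable. If it is first used at time $j-1$, the least cost is $jy^2+x^2/j$. Therefore
$$V_k(x,y)=\min\Big\{ky^2,\ \min_{1\le j\le k}\big(jy^2+x^2/j\big)\Big\},\qquad V_\infty(x,y)=\inf_{j\ge1}\big(jy^2+x^2/j\big).$$
At $(1,1/k)$ we have $V_k\le1/k$ and $V_\infty\ge2/k$. So even the absolute error on the unit sphere does not decay exponentially. Here $Z$ is the $x$-axis, and (F) fails because the only word that is free of cost on $Z$ gives $(0,1)$ infinite cost.

### 7.3 Example 3

Let $M\ge3$, $q=M-1$, $0<\gamma<1$ and $Q_f=0$. The state is $(x_1,x_2,y)$. The input has no effect on the state and has weight $1$, so we set it to zero. Modes $i=1,\dots,q$ have cost $y^2$ and act by
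$$(x_1,x_2,y)\mapsto(qx_1-ix_2,\ x_2,\ \sqrt\gamma\,y).$$
Mode $M$ has cost $x_1^2+y^2$ and sends the state to $0$.

Here $Z=\{y=0\}$, $T=1$, $W_1=y^2$ and $V_\infty\le\kappa y^2$ with $\kappa=1/(1-\gamma)$. Theorem 2 applies with $\sigma=\ln M/\ln(1/\gamma)$.

**Proposition 1.** *In this example, let $0<\epsilon\le\gamma/2$. Every finite set $\mathcal G$ of p.s.d. matrices with $|V_{\mathcal G}-V_\infty|\le\epsilon V_\infty$ satisfies*
$$|\mathcal G|\ge(M-1)^{-2}\,(2\epsilon)^{-\ln(M-1)/\ln(1/\gamma)} .$$

*Proof.* Let $t\ge0$ be the largest integer with $\gamma^{t+1}\ge2\epsilon$. The $q^t$ numbers $\theta=\sum_{j=1}^ti_jq^{-j}$, with $i_j\in\{1,\dots,q\}$, are distinct. From the state $(s\theta,s,1)$, the modes $i_1,\dots,i_t$ bring $x_1$ to zero. Following them by mode $M$ gives
$$V_\infty(s\theta,s,1)\le\kappa(1-\gamma^{t+1})\le\kappa(1-2\epsilon)\qquad\text{for all }s.$$
Some $P\in\mathcal G$ attains $V_{\mathcal G}(s\theta,s,1)$ for arbitrarily large $s$. For this matrix,
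$$P(\theta,1,0)^T=0,\qquad P_{33}\le(1+\epsilon)(1-2\epsilon)\kappa<(1-\epsilon)\kappa .$$

If one matrix served two values of $\theta$, its quadratic form would be $P_{33}y^2$. However, $V_\infty(\sqrt\kappa,0,1)=\kappa$: from this state, avoiding mode $M$ costs $\kappa$, and using it costs at least $\kappa$. Then $V_{\mathcal G}<(1-\epsilon)V_\infty$ at this state, a contradiction.

Thus $|\mathcal G|\ge q^t$, and $t>\ln(1/(2\epsilon))/\ln(1/\gamma)-2$. ∎

On this family, the exponent of Theorem 2 is optimal up to replacing $M$ by $M-1$, even if arbitrary p.s.d. matrices are allowed. In particular, no exponent depending only on the state dimension can hold for relative accuracy with semidefinite costs.

## 8 Conclusion

For DLQRS problems with arbitrary p.s.d. costs, conditions (F) and (G) determine exactly when one finite set of matrices approximates all long-horizon value functions, including the infinite-horizon one, in relative error. Under these conditions value iteration converges exponentially, and the feedback formula of Zhang and Hu is $(1+\epsilon)$-optimal with a number of matrices independent of the horizon. Condition (H) gives absolute error bounds for further terminal costs, but it is only sufficient. A necessary and sufficient condition for exponential convergence in absolute error is not obtained here.
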